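\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Hy}{\mathscr{H}}
\newcommand{\Rej}{\text{Reject }}
\newcommand{\Acc}{\text{Accept }}
\newcommand{\lo}{\underline{f}}
\newcommand{\up}{\overline{g}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf A Short Proof of Chen's Theorem on\\ Multistage Hypothesis Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of X.~Chen's
framework of multistage tests, which consists of nine statements on the risks
of choosing among several composite hypotheses. Eight of them follow from one
comparison of likelihoods. The ninth, that the risks vanish with the tuning
parameter, follows from a two-case estimate at a single sample size. It needs
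neither Chernoff bounds nor a bound on the duration of the test, and it holds
under a weaker moment condition. The same two-case idea gives a proof of less
than a page for Chen's theorem on a normal mean with unknown variance.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,X_2,\dots$ be possibly dependent samples of a random variable $X$,
whose joint law is governed by a parameter
$\theta\in\Theta\subseteq\mathbb{R}$. Given
$-\infty=\theta_0<\theta_1<\dots<\theta_m=\infty$ with $m\ge2$, one wishes to
choose among the hypotheses
\[
\Hy_i:\ \theta_i<\theta\le\theta_{i+1},\qquad i=0,1,\dots,m-1 .
\]
Each finite $\theta_j$ is surrounded by an indifference zone
$(\theta_j',\theta_j'')$ with endpoints in $\Theta$, and the zones are
disjoint. With $\theta_0''=-\infty$ and $\theta_m'=\infty$, put
$\varTheta_i=\{\theta\in\Theta:\theta_i''\le\theta\le\theta_{i+1}'\}$. For
given $\delta_i\in(0,1)$, a test should satisfy
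\begin{equation}\label{req}
\Pr\{\Rej\Hy_i\mid\theta\}\le\delta_i,\qquad
\theta\in\varTheta_i,\quad i=0,1,\dots,m-1 .
\end{equation}

For two hypotheses, the classical solution is Wald's sequential probability
ratio test \cite{Wald}. For arbitrary $m$, Chen \cite{Chen} introduced tests
with finitely many stages, indexed by a risk tuning parameter $\zeta$. His
main result, \cite[Theorem 2]{Chen}, shows that \eqref{req} holds for small
$\zeta$ and supplies the monotonicity needed to verify \eqref{req}
numerically. Its proof, in Appendices A and B of \cite{Chen}, has three
layers. First, it uses a monotonicity lemma for samples of random length from
\cite{ChenEst}. Second, it bounds the errors by combining a stochastic
ordering of the estimators with the probability transform inequalities and a
case analysis over the hypotheses. Third, it develops properties of the
Chernoff function in order to bound the number of stages that can be reached.
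The nine statements reappear for tests based on confidence limits in
\cite[Theorem 5]{ChenCL}, where their justification is referred to the theory
in \cite{ChenEst}. We know of no simpler proof in the literature.

The proof given here has the following features: i) likelihoods are compared
only once, at a fixed sample size and directly on the event that a wrong
decision is made at a given stage, so that monotonicity and error bounds come
out together and the second layer disappears; ii) the third layer is replaced
by the observation that, at each sample size, either the nominal level is
already smaller than a summable tail probability or the decision boundary is a
fixed distance from the true parameter; iii) exponential moments are not
needed. The comparison of likelihoods is the idea behind Chen's lemma in
\cite{ChenEst}, and the choice of an extreme boundary at each stage is taken
from \cite{Chen}. Grouping consecutive hypotheses into one event also appears,
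for a different test, in \cite[Theorem 3]{ChenSPRT}. We have not seen the
argument ii) elsewhere. No result of these papers is assumed.

Section 2 describes the tests and states the main theorem. Section 3 carries
the method over to a normal mean with unknown variance, and Section 4
concludes. The complete proof of the main theorem occupies Appendices A and B.
The result of Section 3 is proved in Appendix C.

Our notation follows \cite{Chen} closely. Probability under the parameter
value $\theta$ is written $\Pr\{\cdot\mid\theta\}$, and parameter values always
belong to $\Theta$. We write $\alpha\asymp\zeta$ if $\alpha/\zeta$ stays
between two positive constants as $\zeta\to0$. This relation of equal order is
written $\alpha=O(\zeta)$ in \cite{Chen,ChenCL}.

\section{Multistage Tests Based on Point Estimators}

In this section, we recall Chen's stopping and decision rules and state their
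properties.

\subsection{Stopping and Decision Rules}\label{rules}

Let $\varphi_n=\varphi(X_1,\dots,X_n)$ be a \emph{unimodal-likelihood
estimator} (ULE) for every $n$. This means that, at each observation, the
joint density or mass function of $X_1,\dots,X_n$ is non-decreasing in
$\theta$ for $\theta\le\varphi_n$ and non-increasing in $\theta$ for
$\theta\ge\varphi_n$. Let $I_n$ be the set of values taken by $\varphi_n$. For
levels $\alpha_j,\beta_j\in(0,1)$, $1\le j\le m-1$, put
\begin{align*}
f_{n,j}&=\max\bigl\{z\in I_n:\ z\le\theta_j'',\
   \Pr\{\varphi_n\le z\mid\theta_j''\}\le\beta_j\bigr\},\\
g_{n,j}&=\min\bigl\{z\in I_n:\ z\ge\theta_j',\
   \Pr\{\varphi_n\ge z\mid\theta_j'\}\le\alpha_j\bigr\}.
\end{align*}
As in \cite{Chen}, $\max\emptyset=-\infty$, $\min\emptyset=\infty$, and the
extrema are otherwise understood to be attained. The boundaries of the test
are
\begin{equation}\label{bdry}
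\lo_{n,j}=\min\Bigl\{f_{n,j},\ \frac{f_{n,j}+g_{n,j}}2\Bigr\},\qquad
\up_{n,j}=\max\Bigl\{g_{n,j},\ \frac{f_{n,j}+g_{n,j}}2\Bigr\},
\end{equation}
where the midpoint is omitted if $f_{n,j}$ or $g_{n,j}$ is infinite. Set also
$\up_{n,0}=-\infty$ and $\lo_{n,m}=\infty$. For $1\le j\le m-1$ we have
\begin{equation}\label{order}
\lo_{n,j}\le\theta_j'',\qquad \up_{n,j}\ge\theta_j',\qquad
\lo_{n,j}\le\up_{n,j},
\end{equation}
so the $m$ intervals $(\up_{n,i},\lo_{n,i+1}]$, some of which may be empty,
are disjoint.

The test has $s$ stages with sample sizes $n_1<\dots<n_s$. It stops at the
first stage $\ell$ at which
\[
\up_{n_\ell,i}<\varphi_{n_\ell}\le\lo_{n_\ell,i+1}
\]
for some $i\in\{0,\dots,m-1\}$. It then accepts $\Hy_i$, rejects the other
hypotheses, and reports $\widehat\theta=\varphi_{n_\ell}$. We denote the
accepted index by $J$. An event described in terms of $J$ includes the
requirement that a decision is made.

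\subsection{Risk Bounds and Monotonicity}

Put $\alpha_m=\beta_0=0$,
$\overline\alpha_i=\max_{i<j\le m}\alpha_j$ and
$\overline\beta_i=\max_{0\le j\le i}\beta_j$. The statements below are
numbered as in \cite[Theorem 2]{Chen}.

\begin{theorem}\label{main}
Let $\varphi_n$ be a ULE for every $n$, and let $n_1<\dots<n_s$ be arbitrary.
\begin{enumerate}
\item[\rm(I)] $\Pr\{\Rej\Hy_0\mid\theta\}$ is non-decreasing on $\varTheta_0$.

\item[\rm(II)] $\Pr\{\Rej\Hy_{m-1}\mid\theta\}$ is non-increasing on
$\varTheta_{m-1}$.

\item[\rm(III)]
$\Pr\{\Rej\Hy_i\mid\theta\}\le s(\overline\alpha_i+\overline\beta_i)$ for
$\theta\in\varTheta_i$ and $0\le i\le m-1$.

\item[\rm(IV)] For $1\le i\le m-1$, on the range $\theta\le\theta_i'$ the
function $\Pr\{\Acc\Hy_i\mid\theta\}$ is non-decreasing and at most
$s\alpha_i$.

\item[\rm(V)] For $0\le i\le m-2$, on the range $\theta\ge\theta_{i+1}''$ the
function $\Pr\{\Acc\Hy_i\mid\theta\}$ is non-increasing and at most
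$s\beta_{i+1}$.

\item[\rm(VI)] Suppose that the samples are i.i.d.\ with $\E[X]=\theta$ and
$\E[X^4]<\infty$, that $\varphi_n$ is the sample mean, and that
$\alpha_j\asymp\zeta$ and $\beta_j\asymp\zeta$ for $1\le j\le m-1$. Then, however
$s,n_1,\dots,n_s$ depend on $\zeta$,
\[
\lim_{\zeta\to0}\ \sup_{\theta\in\varTheta_i}\Pr\{\Rej\Hy_i\mid\theta\}=0,
\qquad 0\le i\le m-1 .
\]
\end{enumerate}
If $m\ge3$, three further statements hold.
\begin{enumerate}
\item[\rm(VII)] For $1\le i\le m-2$, $a<b$ in $\varTheta_i$, and
$a\le\theta\le b$,
\begin{align*}
\Pr\{\Rej\Hy_i\mid\theta\}&\le
 \Pr\{\Rej\Hy_i,\ \widehat\theta\le a\mid a\}
+\Pr\{\Rej\Hy_i,\ \widehat\theta\ge b\mid b\},\\
\Pr\{\Rej\Hy_i\mid\theta\}&\ge
 \Pr\{\Rej\Hy_i,\ \widehat\theta\le a\mid b\}
+\Pr\{\Rej\Hy_i,\ \widehat\theta\ge b\mid a\}.
\end{align*}

\item[\rm(VIII)] $\Pr\{\Rej\Hy_0\text{ and }\Hy_{m-1}\mid\theta\}$ is
non-decreasing on $\varTheta_0$ and non-increasing on $\varTheta_{m-1}$.

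\item[\rm(IX)] The probability in {\rm(VIII)} is at most
$s\max_{1\le j\le m-2}\alpha_j$ on $\varTheta_0$ and at most
$s\max_{2\le j\le m-1}\beta_j$ on $\varTheta_{m-1}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appmain}. Note that (VI) is not a consequence of
(III), because $s$ may grow arbitrarily fast as $\zeta\to0$.

\subsection{Comparison with the Original Statement}

Theorem \ref{main} asks for less than \cite[Theorem 2]{Chen}. Consistency of
$\varphi_n$ is not assumed. In (VI), the finiteness of $\E[e^{\rho X}]$ for all
real $\rho$ is replaced by that of $\E[X^4]$, which admits the exponential and
Gamma distributions. There is also no condition on $n_s$. Two points of
interpretation deserve comment.

First, \cite{Chen} restricts attention to \emph{closed} tests, which reach a
decision with probability one. For these, rejecting $\Hy_i$ is the same as not
accepting it. Closedness is a separate assumption: it does not follow from
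Chen's condition $n_s\ge\overline n$, where $\overline n$ is the least $n$
with $f_{n,j}\ge g_{n,j}$ for all $j$. Take the mean of Bernoulli samples with
$m=2$, $\theta_1'=0.1$, $\theta_1''=0.9$ and $\alpha_1=\beta_1=0.2$. For
$n=1,2,3,4$, the pair $(f_{n,1},g_{n,1})$ equals
\[
(0,1),\qquad(\tfrac12,\tfrac12),\qquad(\tfrac13,\tfrac23),\qquad
(\tfrac12,\tfrac12).
\]
Thus $\overline n=2$, but a single stage of size $3$ gives no decision when
$\varphi_3=\frac23$. Moreover, the closed test with sizes $1,3,4$ can reach its
third stage. So the assertion that at most $\overline n$ stages are used, on
which the original proof of (VI) relies, can fail. Our proof needs no
assertion of this kind.

Second, we take $a<b$ in (VII), as the proof in \cite{Chen} does. If
$a=b=\theta$, both right-hand sides equal
$\Pr\{\Rej\Hy_i\mid a\}+\Pr\{\Rej\Hy_i,\ \widehat\theta=a\mid a\}$. The upper
bound is then trivial, and the lower bound holds exactly when the last term is
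zero. It need not be zero. Take one stage of two Bernoulli samples, $m=3$,
zones $(\frac14,\frac12)$ and $(\frac12,\frac34)$, and all levels equal to
$\frac34$. Then all four boundaries equal $\frac12$ and $\Hy_1$ is always
rejected, so at $a=b=\frac12$ the lower bound would read $1\ge\frac32$.

\section{Tests for a Normal Mean with Unknown Variance}

In this section, the samples are i.i.d.\ normal with unknown mean $\mu$ and
unknown variance $\sigma^2$, and $\theta=\mu/\sigma$. For $n\ge2$, let
$\overline X_n$ be the sample mean and put
\[
\varphi_n=\frac{\overline X_n}
{\sqrt{\frac1n\sum_{k=1}^n(X_k-\overline X_n)^2}},\qquad
f_{n,j}=\theta_j''-\frac{t_{n-1,\beta_j}}{\sqrt{n-1}},\qquad
g_{n,j}=\theta_j'+\frac{t_{n-1,\alpha_j}}{\sqrt{n-1}},
\]
where $t_{\nu,\alpha}$ is the upper $\alpha$-quantile of Student's
distribution with $\nu$ degrees of freedom. The boundaries \eqref{bdry} and
the test are formed from these quantities as in Section \ref{rules}. Only
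small $\zeta$ matters here, so we take all levels below $\frac12$, which
ensures \eqref{order}.

\begin{theorem}\label{student}
Let $\alpha_j\asymp\zeta$ and $\beta_j\asymp\zeta$ for $1\le j\le m-1$, and
let $s$ and $2\le n_1<\dots<n_s$ depend on $\zeta$ in any way. Then
\eqref{req} holds for all sufficiently small $\zeta$, simultaneously for all
$\sigma>0$. The test is closed if there is an $n\le n_s$ such that
$f_{n,j}\ge g_{n,j}$ for all $j$.
\end{theorem}

This contains \cite[Theorem 9]{Chen}, whose original proof takes about nine
pages and eight lemmas, including Wallace's bounds on Student's distribution
\cite{Wallace}. The proof in Appendix \ref{appt} uses only the formula for
Student's density and the strong law of large numbers.

\section{Conclusion}

We have derived Chen's main theorem from two elementary facts. First, a wrong
decision at a given stage becomes more likely as the parameter moves toward
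the relevant indifference zone. Second, the midpoint in \eqref{bdry} makes the
probabilities of crossing a boundary summable over all sample sizes, uniformly
in the tuning parameter. Neither fact involves the duration of the test.

\appendix

\section{Preliminary Results}

For $1\le j\le m-1$, define
\[
u_{n,j}=\Pr\{\varphi_n\ge\up_{n,j}\mid\theta_j'\},\qquad
v_{n,j}=\Pr\{\varphi_n\le\lo_{n,j}\mid\theta_j''\}.
\]
Since $\up_{n,j}\ge g_{n,j}$ and $\lo_{n,j}\le f_{n,j}$, the definitions give
\begin{equation}\label{level}
u_{n,j}\le\alpha_j,\qquad v_{n,j}\le\beta_j .
\end{equation}

\begin{lemma}\label{block}
Let $1\le p\le q\le m-1$.
\begin{enumerate}
\item[\rm(i)] For $\theta\le\theta_p'$, the function
$\Pr\{p\le J\le q\mid\theta\}$ is non-decreasing and at most
$\sum_{\ell=1}^s\max_{p\le j\le q}u_{n_\ell,j}$.
\item[\rm(ii)] For $\theta\ge\theta_q''$, the function
$\Pr\{p\le J+1\le q\mid\theta\}$ is non-increasing and at most
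$\sum_{\ell=1}^s\max_{p\le j\le q}v_{n_\ell,j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a stage $\ell$ and put $n=n_\ell$. Let $E$ be the event that the test
stops at this stage with $p\le J\le q$. It is determined by $X_1,\dots,X_n$.
Choose $j\in\{p,\dots,q\}$ with $\up_{n,j}$ smallest. On $E$ we have
$\varphi_n\ge\up_{n,j}\ge\theta_j'$, so at every point of $E$ the likelihood
is non-decreasing for $\theta\le\theta_j'$. The same is therefore true of its
integral (or sum) $\Pr\{E\mid\theta\}$, and on this range
\[
\Pr\{E\mid\theta\}\le\Pr\{E\mid\theta_j'\}\le u_{n,j}.
\]
As $\theta_p'\le\theta_j'$, summing over $\ell$ proves (i). For (ii), use
$J+1$ in place of $J$ and choose $j$ with $\lo_{n,j}$ largest. Then
$\varphi_n\le\lo_{n,j}\le\theta_j''\le\theta_q''$ on $E$, so
$\Pr\{E\mid\theta\}$ is non-increasing and at most $v_{n,j}$ for
$\theta\ge\theta_j''$.
\end{proof}

\begin{lemma}\label{sum}
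Under the assumptions of {\rm(VI)},
$\sum_{n=1}^\infty(u_{n,j}+v_{n,j})\to0$ as $\zeta\to0$ for each $j$.
\end{lemma}

\begin{proof}
Changing the signs of $X$ and $\theta$ exchanges the roles of $u$ and $v$, so
we treat $u$ only, and we drop the index $j$. Choose $K$ such that
$\alpha\le K\beta$ for all small $\zeta$.

If $X$ is almost surely constant under $\theta'$, then $u_n\in\{0,1\}$, and
\eqref{level} forces $u_n=0$. Otherwise, the closed support of its law
contains points $x<\theta'<y$. Fix $d>0$ with
$\theta'+4d\le\min\{y,\theta''\}$, and let $n>(y-x)/d$. The closed support of
the law of $\varphi_n$ contains the points $x+k(y-x)/n$, $0\le k\le n$, whose
spacing is less than $d$. Hence $\varphi_n$ takes some value $z$ in
$(\theta'+2d,\theta'+3d)$. There are two cases.
\begin{itemize}
\item If $\Pr\{\varphi_n\le z\mid\theta''\}>\beta$, then
$u_n\le\alpha\le K\beta\le K\Pr\{\varphi_n\le\theta''-d\mid\theta''\}$.
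\item Otherwise $f_n\ge z$ by definition. Since $g_n\ge\theta'$, \eqref{bdry}
gives $\up_n\ge(z+\theta')/2>\theta'+d$.
\end{itemize}
In either case,
\begin{equation}\label{dom}
u_n\le K\Pr\{\varphi_n\le\theta''-d\mid\theta''\}
+\Pr\{\varphi_n\ge\theta'+d\mid\theta'\}.
\end{equation}
The right-hand side does not depend on $\zeta$. It is summable in $n$ by
Markov's inequality, because expanding the fourth power gives
$\E[(\varphi_n-\theta)^4]\le3n^{-2}\,\E[(X-\theta)^4]$. Since
$u_n\le\alpha\to0$ for each $n$, dominated convergence completes the proof.
\end{proof}

The fourth-moment estimate is the one familiar from Cantelli's strong law. A
finite variance would also suffice in (VI). Indeed, Hsu and Robbins \cite{HR}
proved that $\sum_n\Pr\{|\overline X_n-\E[X]|>\varepsilon\}<\infty$ for every
$\varepsilon>0$ when $\overline X_n$ is the mean of $n$ i.i.d.\ samples of
finite variance, so the bound \eqref{dom} remains summable.

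\section{Proof of Theorem \ref{main}}\label{appmain}

Write
\begin{equation}\label{split}
\Pr\{\Rej\Hy_i\mid\theta\}=A_i(\theta)+B_i(\theta),\quad
A_i(\theta)=\Pr\{J>i\mid\theta\},\quad B_i(\theta)=\Pr\{J<i\mid\theta\},
\end{equation}
where $A_{m-1}=B_0=0$. Apply Lemma \ref{block}(i) with $(p,q)=(i+1,m-1)$ when
$i<m-1$, and Lemma \ref{block}(ii) with $(p,q)=(1,i)$ when $i>0$. In view of
\eqref{level}, on $\varTheta_i$ the function $A_i$ is non-decreasing and at
most $s\overline\alpha_i$, while $B_i$ is non-increasing and at most
$s\overline\beta_i$. This proves (I), (II) and (III).

Because the $n_\ell$ are distinct, the same two applications bound
\eqref{split} on $\varTheta_i$ by
$\sum_{j=1}^{m-1}\sum_{n=1}^\infty(u_{n,j}+v_{n,j})$. This bound involves
neither $\theta$ nor the sample sizes, so (VI) follows from Lemma \ref{sum}.

For (VII), \eqref{order} shows that $\widehat\theta\le\theta_i''\le a$ when
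$J<i$, and that $\widehat\theta\ge\theta_{i+1}'\ge b$ when $J>i$. As $a<b$,
the two events on the right of (VII) are exactly $\{J<i\}$ and $\{J>i\}$. The
claim thus reads
\[
B_i(b)+A_i(a)\le B_i(\theta)+A_i(\theta)\le B_i(a)+A_i(b),
\]
which holds by the monotonicity of $A_i$ and $B_i$.

The remaining statements are special cases of Lemma \ref{block} combined with
\eqref{level}. Statement (IV) is part (i) with $p=q=i$, and (V) is part (ii)
with $p=q=i+1$. Statements (VIII) and (IX) concern the event
$\{1\le J\le m-2\}$. They are part (i) with $(p,q)=(1,m-2)$ together with part
(ii) with $(p,q)=(2,m-1)$. \qed

\section{Proof of Theorem \ref{student}}\label{appt}

Fix $j\in\{1,\dots,m-1\}$ and drop it from the notation. Put
$d=(\theta''-\theta')/4$, and choose $K$ such that $\alpha\le K\beta$ for all
small $\zeta$. A Student variable with $n-1$ degrees of freedom, divided by
$\sqrt{n-1}$, has the tail function
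\[
Q_n(x)=c_n\int_x^\infty(1+w^2)^{-n/2}\,dw,
\]
where $c_n$ is a normalizing constant. Thus $Q_n(g_n-\theta')=\alpha$ and
$Q_n(\theta''-f_n)=\beta$. Since $(1+w^2)/(1+4w^2)$ decreases for $w>0$,
\[
Q_n(2d)=2c_n\int_d^\infty(1+4w^2)^{-n/2}\,dw
\le2\Bigl(\frac{1+d^2}{1+4d^2}\Bigr)^{n/2}Q_n(d)\le\frac{Q_n(d)}K
\]
for all $n\ge N_0$, where $N_0\ge2$ does not depend on $\zeta$. We claim that
\begin{equation}\label{gap}
\up_n\ge\theta'+d\qquad\text{for }n\ge N_0 .
\end{equation}
This is clear if $g_n\ge\theta'+d$. Otherwise $\alpha>Q_n(d)$, so
$\beta>Q_n(2d)$, and therefore $f_n>\theta''-2d=\theta'+2d$. As
$g_n\ge\theta'$, the midpoint in \eqref{bdry} exceeds $\theta'+d$. This proves
\eqref{gap}.

Write $X_k=\sigma(\theta+Z_k)$ with $Z_k$ i.i.d.\ standard normal. For fixed
$Z_1,Z_2,\dots$, every $\varphi_n$ is free of $\sigma$ and increasing in
$\theta$. Hence, for all $\theta\le\theta'$ and $N\ge N_0$,
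\begin{align*}
\Pr\{J=j\mid\theta\}
&\le\Pr\{\varphi_n\ge\up_n\text{ for some }n\ge2\mid\theta'\}\\
&\le\sum_{n=2}^N\Pr\{\varphi_n\ge g_n\mid\theta'\}
+\Pr\{\varphi_n\ge\theta'+d\text{ for some }n>N\mid\theta'\}.
\end{align*}
The last term does not depend on $\zeta$. It tends to $0$ as $N\to\infty$,
because $\varphi_n\to\theta'$ almost surely by the strong law. For fixed $N$,
the finite sum tends to $0$ as $\zeta\to0$, because each $g_n\to\infty$. Thus
$\Pr\{J=j\mid\theta\}\to0$ uniformly for $\theta\le\theta_j'$. Changing signs
shows likewise that $\Pr\{J=j-1\mid\theta\}\to0$ uniformly for
$\theta\ge\theta_j''$. For $\theta\in\varTheta_i$, each of the $m-1$ wrong
decisions is of one of these two kinds, so \eqref{req} holds for small $\zeta$.

Finally, for $x>0$ the tail
$Q_n(x)=\Pr\{Z_1>x\,(Z_2^2+\dots+Z_n^2)^{1/2}\}$ decreases with $n$. So
$f_{n,j}$ increases and $g_{n,j}$ decreases with $n$. If $f_{n,j}\ge g_{n,j}$
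for all $j$ at some $n\le n_s$, the same holds at $n_s$. Then
$\lo_{n_s,j}=\up_{n_s,j}$ for $1\le j\le m-1$, and the acceptance intervals of
the last stage cover the real line. \qed

\begin{thebibliography}{9}

\bibitem{Chen} X. Chen, ``A new framework of multistage hypothesis tests,''
arXiv:0809.3170, first submitted in September 2008.

\bibitem{ChenEst} X. Chen, ``A new framework of multistage estimation,''
arXiv:0809.1241, first submitted in September 2008.

\bibitem{ChenCL} X. Chen, ``Sequential tests of statistical hypotheses with
confidence limits,'' arXiv:1007.4278, 2010.

\bibitem{ChenSPRT} X. Chen, ``Consecutive sequential probability ratio tests
of multiple statistical hypotheses,'' arXiv:1206.4007, 2012.

\bibitem{HR} P. L. Hsu and H. Robbins, ``Complete convergence and the law of
large numbers,'' \emph{Proc. Nat. Acad. Sci. U.S.A.}, vol.~33, pp.~25--31,
1947.

\bibitem{Wald} A. Wald, \emph{Sequential Analysis}, Wiley, New York, 1947.

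\bibitem{Wallace} D. L. Wallace, ``Bounds on normal approximations to
Student's and the chi-square distributions,'' \emph{Ann. Math. Statist.},
vol.~30, pp.~1121--1130, 1959.

\end{thebibliography}

\end{document}
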